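\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\CLE}{\mathrm{CLE}}
\newcommand{\CFE}{\mathrm{CFE}}

\title{A One-Path Proof of the Achievability Bound for Random Tree Codes
with Limited Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a simpler proof of Bac{\i}no\u{g}lu's bound on the
frame error rate of random tree codes under stack decoding with a hard
computational limit. Like the original, it covers every binary-input channel
and every decoding cost that accumulates along the tree. It follows the
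transmitted path alone, and it dispenses with the fact that the decoder returns
a message of minimum cost. We also give short derivations of the first-moment
relaxations of the bound and, for memoryless channels, additive costs and
dithered codes, of a corrected form of its exponential relaxation.
\end{abstract}

\section{Introduction}
Random coding bounds such as Gallager's bound \cite{gallager} and the random
coding union (RCU) bound \cite{ppv} describe a decoder that may examine every
codeword. A sequential decoder, such as the stack algorithm
\cite{zigangirov,jelinek}, examines only a part of a code tree, and in practice
it must stop when its budget is spent. A bound for such a decoder has to
account for unfinished searches as well as wrong decisions.

Bac{\i}no\u{g}lu \cite{cort} obtained a bound of this kind for irregular random
tree codes under stack-based sequential decoding with give-up (SSDGU). For
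accumulating error cost (AEC) measures, \cite[Theorem 1]{cort} bounds the frame
error rate by a computation-limit-error (CLE) term plus a
computation-free-error (CFE) term. The proof there, which is the only one we
know of, has two arguments. The first shows that any returned message has
minimum cost, using that the stack covers all terminal nodes and that the cost
grows along all paths. It gives the CFE term. The second follows the ancestors
of the transmitted message and gives the CLE term.

In this paper, we show that the first argument can be deleted. The second,
applied also to the node at which the decoder halts, proves the whole theorem
in one paragraph, and the two types of error need no separate estimates. The
original proof is already short, and this deletion is the whole of our saving
on it. It is a logical saving, since what remains is valid for measures under
which the minimum-cost property is false. The proof also produces two counting
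variables, from which we obtain the relaxations in \cite[Theorems 2 and 3]{cort}
in a few lines. For memoryless channels, additive costs and dithered codes,
they give a corrected form of \cite[Theorem 6]{cort}.

The observation that we retain is classical, and we claim no novelty for it.
That a best-first search keeps a node of a solution path on its list is the
basic lemma in the analysis of $A^{*}$ \cite{hnr,dechter}. In sequential
decoding, comparison with the worst metric on the correct path is a standard
tool for both computation and error probability \cite[Ch.~6]{viterbi}; see also
\cite[Proposition 2]{murugan}. Chen \emph{et al.} \cite{chen} bound the mean
effort of a decoder with a monotone metric by comparing each extended node with
the best codeword, and that codeword with the transmitted one. For the
relaxations we use the truncated union bound of \cite{gallager,ppv} and the
random coset of \cite[Sec.~6.2]{gallager}, which is applied to linear tree codes
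in \cite{khina}. No result of these works is assumed in our proofs.

Section \ref{sec:desc} describes the codes and the decoder. Section
\ref{sec:main} proves the bound and its relaxations, Section \ref{sec:ex} gives
examples, and Section \ref{sec:conc} concludes.

\section{Descriptions}
\label{sec:desc}
The setting is that of \cite{cort}, with shorter notation.

\subsection{Encoding}
Let $s:\{1,\dots,n\}\to\{1,\dots,k\}$ be non-decreasing with $s(n)=k$, and put
$s(0)=0$. An \emph{$(n,k)$-random tree code with tree structure $s$} has a
binary $n\times k$ generator matrix $\bG$ whose entries $\bG_{ti}$ are
independent fair bits for $i\le s(t)$ and are zero otherwise. The message $\bm$
is uniform on $\{0,1\}^k$ and independent of $\bG$. It is encoded as
$\bx=\bG\bm$.

Let $1=b_1<\dots<b_H$ be the times $t$ with $s(t)>s(t-1)$. (The number $H$ is
called $h_f$ in \cite{cort}.) Put $k_0=0$ and $k_h=s(b_h)$. Put $r_h=b_{h+1}-1$
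for $0\le h<H$, and $r_H=n$.

The \emph{nodes} at stage $h$ are the strings $\bu\in\{0,1\}^{k_h}$. The root is
the empty string, and the \emph{terminal} nodes, at stage $H$, are the messages.
A node at stage $h<H$ has
\[
c_h=2^{k_{h+1}-k_h}
\]
children, namely its extensions at stage $h+1$. The \emph{prefixes} of a node are
its ancestors and the node itself. The \emph{label} of a node $\bu$ at stage $h$
is
\[
\bx(\bu)=\bG[1{:}r_h;1{:}k_h]\,\bu .
\]
Thus the label of a prefix of $\bm$ is an initial segment of $\bx$.

\subsection{Decoding}
Let $\by$ be the output of a binary-input channel with input $\bx$. A
non-negative measure $d$ gives a node at stage $h\ge1$ the \emph{cost}
\[
f(\bu)=d(\bx(\bu),\by_{1:r_h}),
\]
and the root has cost $0$.

\begin{definition}[\cite{cort}]
The measure $d$ is an AEC measure if $d(\bx'_{1:t},\by'_{1:t})$ is
non-decreasing in $t$ for all sequences $\bx'$ and $\by'$.
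\end{definition}

The SSDGU algorithm with limit $L>0$ starts with the children of the root in its
stack and with the counter $N_c=c_0$. While $N_c\le L$, it repeats the following
steps.
\begin{enumerate}
\item Remove a node of least cost from the stack, breaking ties in any way.
\item If this node is terminal, return it as $\hat\bm$ and stop.
\item Otherwise, insert its children and add their number to $N_c$.
\end{enumerate}
If $N_c$ exceeds $L$, the algorithm gives up and returns an error symbol
$\hat\bm=\varepsilon$.

\section{Main Results}
\label{sec:main}
Call a node $\bu$ \emph{light} if $f(\bu)\le f(\bm)$. The root and $\bm$ are
light. Let $A_h$ be the number of light nodes at stage $h$, and let
\begin{equation}
W=\sum_{h=0}^{H-1}c_hA_h
\end{equation}
be the total number of children of light nodes. The two terms defined in
\cite[Theorem 1]{cort} are exactly
\begin{equation}
D_{\CLE}=\Pr(W\ge L),\qquad D_{\CFE}=\Pr(A_H\ge2).
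\end{equation}
The following result therefore contains that theorem.

\begin{theorem}
\label{thm:main}
If an $(n,k)$-random tree code is used over any binary-input channel and decoded
by the SSDGU algorithm with an AEC measure and limit $L$, then $N_c\le W$ and
\begin{align}
\Pr(\hat\bm\ne\bm)&\le\Pr(W>L\text{ or }A_H\ge2)\label{eq:union}\\
&\le D_{\CLE}+D_{\CFE}.\label{eq:sum}
\end{align}
\end{theorem}

\begin{proof}
Fix $\bG$, $\bm$ and $\by$. Until the decoder stops, the stack holds a prefix of
$\bm$: it does so initially, and a non-terminal prefix is removed only to be
replaced by its children. This prefix is light by the AEC property, and the
decoder removes a cheapest entry. Hence
\begin{equation}
\text{every removed node is light.}\label{eq:key}
\end{equation}
No node of the finite tree enters the stack twice. So the decoder stops, and
$N_c$, which counts the children of the root and of the removed nodes, never
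exceeds $W$. If $W\le L$, the decoder thus returns a terminal node, which is
light by \eqref{eq:key}. If also $A_H=1$, that node is $\bm$. This proves
\eqref{eq:union}, and \eqref{eq:sum} is the union bound.
\end{proof}

Note that the proof never compares $\hat\bm$ with any message other than $\bm$.
It uses the AEC property only to know that the prefixes of $\bm$ are light.
Accordingly, Theorem \ref{thm:main} and its proof hold for every real-valued
measure, such as the negative of the Fano metric, if the threshold $f(\bm)$ in
the definition of light is replaced by the largest cost of a prefix of $\bm$.

The argument that we deleted, which concerns all paths, serves the opposite
inequality. Let $d$ be an AEC measure, and suppose that ties are always broken
against $\bm$. If $\bm$ is returned, then no entry left in the stack is light.
Every non-root node that was never removed has a prefix among these entries, so
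it is not light either. Hence $W=N_c\le L$ and $A_H=1$. Thus \eqref{eq:union} is
an equality under the worst resolution of ties.

We now turn to the relaxations. Write $[a]_{\le1}=\min\{a,1\}$ and define
\begin{align}
D^{(\mathrm U)}_{\CLE}&=\E\Big[\big[\E[W\mid\bx,\by]/L\big]_{\le1}\Big],\\
D^{(\mathrm U)}_{\CFE}&=\E\Big[\big[\E[A_H\mid\bx,\by]-1\big]_{\le1}\Big],\\
D^{(\mathrm M)}_{\CLE}&=\E[W]/L .
\end{align}
These are the functionals of the same names in \cite{cort}, where
$\E[A_h\mid\bx,\by]$ is written as $2^{k_h}$ times the conditional probability
that a uniformly chosen node at stage $h$ is light. The next result is
\cite[Theorems 2 and 3]{cort}.

\begin{theorem}
\label{thm:mean}
Under the assumptions of Theorem \ref{thm:main},
\[
D_{\CLE}\le D^{(\mathrm U)}_{\CLE}\le D^{(\mathrm M)}_{\CLE},\qquad
D_{\CFE}\le D^{(\mathrm U)}_{\CFE},
\]
and $\E[N_c]\le L\,D^{(\mathrm M)}_{\CLE}$.
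\end{theorem}

\begin{proof}
For $Z\ge0$, Markov's inequality gives
$\Pr(Z\ge1\mid\bx,\by)\le[\E[Z\mid\bx,\by]]_{\le1}$. Take $Z=W/L$ and $Z=A_H-1$,
and average. The remaining claims follow from $[a]_{\le1}\le a$ and $N_c\le W$.
\end{proof}

To evaluate these bounds, we consider \emph{additive} measures,
\begin{equation}
d(\bx'_{1:t},\by'_{1:t})=\sum_{i=1}^{t}d_i(\bx'_i,\by'_i),
\qquad 0\le d_i<\infty,
\label{eq:add}
\end{equation}
which are AEC measures. We also \emph{dither} the code. That is, a uniform
$\bz\in\{0,1\}^n$, independent of $(\bG,\bm)$ and known to the decoder, is added
to every codeword, and its initial segments are added to the labels. The proofs
above are unaffected.

For $0\le j\le h\le H$, the number of nodes at stage $h$ whose longest common
prefix with $\bm$ is a node at stage $j$ (among the nodes of the tree) is
\[
M_{j,h}=\begin{cases}2^{k_h-k_j}-2^{k_h-k_{j+1}},&j<h,\\ 1,&j=h.\end{cases}
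\]
With $\bar\bx$ uniform on $\{0,1\}^n$ and independent of everything else, put
\[
\Delta_{j,h}=\sum_{t=r_j+1}^{n}d_t(\bx_t,\by_t)
-\sum_{t=r_j+1}^{r_h}d_t(\bar\bx_t,\by_t).
\]

\begin{theorem}
\label{thm:exp}
If the channel is memoryless, $d$ has the form \eqref{eq:add} and the code is
dithered, then
\begin{align}
D^{(\mathrm M)}_{\CLE}&\le\sum_{h=0}^{H-1}\sum_{j=0}^{h}\frac{c_hM_{j,h}}{L}\,
\E\big[2^{\vartheta_{j,h}\Delta_{j,h}}\big]^{\varrho_{j,h}},\label{eq:cle}\\
D^{(\mathrm U)}_{\CFE}&\le\sum_{j=0}^{H-1}M_{j,H}^{\rho_j}\,
\E\Big[\E\big[2^{\theta_j\Delta_{j,H}}\mid\bx,\by\big]^{\rho_j}\Big]
\label{eq:cfe}
\end{align}
for all $\vartheta_{j,h},\theta_j\ge0$ and $\varrho_{j,h},\rho_j\in[0,1]$.
\end{theorem}

\begin{proof}
Because of the dither, $(\bx,\by)$ is independent of $(\bG,\bm)$. Condition on
$(\bm,\bx,\by)$, and let $\bu$ be one of the nodes counted by $M_{j,h}$. Its
label differs from $\bx_{1:r_h}$ by
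\[
\bG[1{:}r_h;1{:}k_h]\,(\bu\oplus\bm_{1:k_h}).
\]
The rows $t\le r_j$ contribute zero, since $\bu$ and $\bm$ agree in their first
$k_j$ bits. Each row with $r_j<t\le r_h$ has $s(t)\ge k_{j+1}$, so it has a fair
bit in a column where $\bu$ and $\bm$ differ. These rows contribute independent
fair bits. Hence $f(\bm)-f(\bu)$ has the conditional law of $\Delta_{j,h}$, and
\begin{equation}
\E[A_h\mid\bx,\by]=\sum_{j=0}^{h}M_{j,h}\Pr(\Delta_{j,h}\ge0\mid\bx,\by).
\label{eq:count}
\end{equation}
For \eqref{eq:cle}, average \eqref{eq:count} and use $a\le a^{\varrho}$ for
$a\in[0,1]$. For \eqref{eq:cfe}, take $h=H$, subtract the term $j=H$, which
equals $1$, and use $[\sum_ja_j]_{\le1}\le\sum_ja_j^{\rho_j}$ for $a_j\ge0$. In
both cases, finish with the Chernoff bound
$\mathbb{I}_{\{\Delta\ge0\}}\le2^{\theta\Delta}$.
\end{proof}

Since the channel is memoryless, the expectations in \eqref{eq:cle} and
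\eqref{eq:cfe} are products of single-letter terms.

On a binary symmetric channel (BSC), with each $d_t(a,b)$ depending only on
$a\oplus b$, the dither cancels from every cost. In that case, which includes
all the numerical results of \cite{cort}, the right-hand sides of
\eqref{eq:cle} and \eqref{eq:cfe}, evaluated with uniform $\bx$, also bound
$D_{\CLE}$ and $D_{\CFE}$ for the undithered code.

Theorem \ref{thm:exp} differs from \cite[Theorem 6]{cort} in three ways. First,
the dither is absent there, and Section \ref{sec:ex} shows that it cannot be
omitted in general. Second, the weight printed there for the CLE term is
$2^{-k_h}c_hM_{j,h}/L$, which lacks the number $2^{k_h}$ of nodes at stage $h$.
Third, the inner expectation of the CFE term is conditioned there on $\by$
alone. By Jensen's inequality, \eqref{eq:cfe} implies that version.

\section{Numerical Examples}
\label{sec:ex}
Our first example shows that the proof of Theorem \ref{thm:main} does not
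contain the minimum-cost property in disguise. Take a binary tree with $H=2$,
the limit $L=4$, the message $\bm=00$ and the costs in Table \ref{tab}. The cost
grows along the transmitted path, but not from node $1$ to node $10$. The
decoder removes node $0$ and then returns $01$. This is not the cheapest
message, since $10$ costs less. Yet both removed nodes are light, as
\eqref{eq:key} asserts, and $N_c=W=4$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Node & $0$ & $1$ & $00$ & $01$ & $10$ & $11$\\ \hline
Cost & $1$ & $5$ & $4$ & $3$ & $2$ & $6$\\ \hline
Light & yes & no & yes & yes & yes & no\\ \hline
\end{tabular}
\caption{Costs for which the decoder does not return a cheapest message.}
\label{tab}
\end{table}

The second example concerns the dither. Take $k=1$ and a noiseless channel, and
let $d_t(1,0)=1$ and $d_t=0$ otherwise. Without a dither, message $0$ has the
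all-zero codeword, whose cost is $0$ for every $\by$. Hence $D_{\CFE}\ge1/2$.
With $\theta_0=\rho_0=1$ and uniform $\bx$, however, the right-hand side of
\eqref{eq:cfe} is $(7/8)^n$.

Finally, take $H=1$, a BSC with crossover probability $p\in(0,1/2)$, and
$d_t(a,b)=\mathbb{I}_{\{a\ne b\}}\log_2\frac{1-p}{p}$. With $\rho_0=\rho$ and
$\theta_0=\theta=1/(1+\rho)$, the right-hand side of \eqref{eq:cfe} is
Gallager's bound
\[
(2^k-1)^{\rho}\Big[2^{-\rho}\big(p^{\theta}+(1-p)^{\theta}\big)^{1+\rho}\Big]^n .
\]
For $(n,k)=(128,64)$, $p=0.03$ and $\rho=2/3$, this is about $2\times10^{-4}$.
The value reported in \cite{cort} for the same CFE term, with conditioning on
$\by$ alone, is $1.1\times10^{-3}$.

\section{Conclusion}
\label{sec:conc}
We proved the achievability bound of \cite{cort}, for all AEC measures and all
binary-input channels, from the single fact that the decoder never removes a
node costing more than the transmitted message. The minimum-cost property of the
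decoder plays no part. The first-moment relaxations follow from Markov's
inequality. For memoryless channels, additive measures and dithered codes, one
count of light nodes gives both exponential terms.

We did not revisit the optimization of the tree structure or of the measure.
Since the proof extends to measures that do not accumulate, with the modified
threshold, such measures could be included in that optimization.

\begin{thebibliography}{11}

\bibitem{gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. New York:
Wiley, 1968.

\bibitem{ppv}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite
blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5,
pp.~2307--2359, 2010.

\bibitem{zigangirov}
K.~Sh. Zigangirov, ``Some sequential decoding procedures,'' \emph{Probl.
Peredachi Inf.}, vol.~2, no.~4, pp.~13--25, 1966.

\bibitem{jelinek}
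F.~Jelinek, ``Fast sequential decoding algorithm using a stack,'' \emph{IBM J.
Res. Develop.}, vol.~13, pp.~675--685, 1969.

\bibitem{cort}
B.~T. Bac{\i}no\u{g}lu, ``The optimization of random tree codes for limited
computational resources,'' arXiv:2501.12834, 2025.

\bibitem{hnr}
P.~E. Hart, N.~J. Nilsson, and B.~Raphael, ``A formal basis for the heuristic
determination of minimum cost paths,'' \emph{IEEE Trans. Syst. Sci. Cybern.},
vol.~4, no.~2, pp.~100--107, 1968.

\bibitem{dechter}
R.~Dechter and J.~Pearl, ``Generalized best-first search strategies and the
optimality of A*,'' \emph{J. ACM}, vol.~32, no.~3, pp.~505--536, 1985.

\bibitem{viterbi}
A.~J. Viterbi and J.~K. Omura, \emph{Principles of Digital Communication and
Coding}. New York: McGraw-Hill, 1979.

\bibitem{murugan}
A.~D. Murugan, H.~El~Gamal, M.~O. Damen, and G.~Caire, ``A unified framework for
tree search decoding: Rediscovering the sequential decoder,''
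arXiv:cs/0506029, 2005.

\bibitem{chen}
P.-N. Chen, Y.~S. Han, C.~R.~P. Hartmann, and H.-B. Wu, ``Analysis of sequential
decoding complexity using the Berry-Esseen inequality,'' arXiv:cs/0701026, 2007.

\bibitem{khina}
A.~Khina, W.~Halbawi, and B.~Hassibi, ``(Almost) practical tree codes,''
arXiv:1606.02463, 2016.

\end{thebibliography}
\end{document}
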